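# Beyond $1-1/e$ for Influence Maximization in Multilayer Social Networks: A Surplus Inversely Proportional to the Spread per Seed

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study influence maximization in multilayer networks (MLIM) under the hybrid propagation model of Chang, Liu and Liu, in which any node may be a seed and seeds count toward the spread. Their algorithm STARIM guarantees the ratio $1-1/e-\epsilon$, as do the recent nearly linear-time algorithms. We improve this ratio. Let $a=\mathrm{OPT}/k$ be the optimal spread per seed. On a network with $n$ nodes and $m$ edges, our algorithm achieves the ratio $1-\frac1e+\frac1{e(2a+3)}-\epsilon$ with probability at least $1-\delta$, in expected time $O((m+n)\epsilon^{-2}\log(2n/\delta))$. It therefore beats $1-1/e$ by a constant, in nearly linear time and for every budget, whenever single nodes have bounded expected spread. The greedy algorithm does not. Under the Unique Games Conjecture the order of the surplus is optimal: for every odd $d\ge5$, exceeding $1-\frac1e+\frac3{ed}$ by a constant is NP-hard on two-layer networks with $a\le d$.**

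***Index Terms*—Influence maximization, Multilayer social networks, Approximation algorithms, Hardness of approximation**

## I. Introduction

Influence maximization (IM) asks which $k$ nodes of a network should start a cascade so that it reaches as many nodes as possible in expectation [2]. Chang, Liu and Liu [1] pose this question for several interacting platforms. In their *hybrid propagation model*, each layer follows either the independent cascade (IC) or the linear threshold (LT) rule, and influence crosses between layers along random edges.

**Multilayer Influence Maximization Problem.** Let $\mathrm{OPT}$ be the largest expected spread of $k$ seeds, summed over the layers, and let $\sigma^*$ be the largest expected spread of one node. The main result of [1] (Theorems 4 and 5 there) is that STARIM attains the ratio $1-1/e-\epsilon$ in expected time $O(m\sigma^*\epsilon^{-2}\log(n/\delta))$. Nearly linear time has since been reached for the same ratio [6], [7].

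The ratio itself is usually regarded as final, because maximum coverage is hard to approximate beyond $1-1/e$ [3]. That argument, however, needs seeds of very large spread. It leaves open how the best ratio depends on
$$a=\mathrm{OPT}/k,\qquad 1\le a\le\min\{\sigma^*,n/k\}.$$
In particular, it leaves open the case of bounded $\sigma^*$, where the time bound of STARIM is nearly linear. Table I summarizes our answer.

**TABLE I.** Guarantees, with $\Lambda=\ln(2n/\delta)$ and $\kappa=\min\{a,k\}$

| Algorithm | Ratio | Expected time |
|---|---|---|
| Mlim-Greedy [1] | $1-1/e$ | needs exact spreads |
| STARIM [1] | $1-1/e-\epsilon$ | $O(m\sigma^*\epsilon^{-2}\Lambda)$ |
| Zhang [7] | $1-1/e-\epsilon$ | $O((m+n)\epsilon^{-3}\Lambda)$ |
| Theorems 2 and 3 | $1-1/e+\frac1{e(2a+3)}-\epsilon$ | $O((m+n)\epsilon^{-2}\Lambda)$ |
| Corollary 1 | $1-1/e+\frac1{15\kappa}$ | $O((m+n)\kappa^2\Lambda)$ |

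**Challenges and Solutions.** A finer analysis of greedy selection cannot give this result, since its ratio can tend to $1-1/e$ even when $\sigma^*=4$ (Example 2). We instead allocate the budget fractionally and use the fact that every seed activates itself.

Informally, there are two cases. If the allocation lies on nodes that the optimum does not activate, then our seeds supply about $k$ activations that the usual analysis ignores. If it lies on nodes that the optimum does activate, then it is confined to about $\mathrm{OPT}$ nodes. Drawing $k$ seeds from it then produces about $k^2/(2\,\mathrm{OPT})$ repetitions. Each repetition frees a seed, which is worth about $\mathrm{OPT}/(ek)$ when spent greedily. Both cases yield order $k$ additional activations, and one inequality (Lemma 7) covers all mixtures of the two.

A second difficulty is to keep sampling cheap without giving this surplus back. We stop reverse searches at a small set of preselected seeds, chosen so that their own spread pays for the budget they use.

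**Contributions.**

- We give the algorithm SAMIM, whose ratio exceeds that of STARIM by $\frac1{e(2a+3)}$ on every instance. Its time bound contains neither $\sigma^*$ nor $k$.
- We deduce a polynomial-time guarantee with no $\epsilon$: with probability at least $1-\delta$, the spread is at least $(1-1/e)\mathrm{OPT}+k/15$.
- We show that, under the Unique Games Conjecture, the surplus is optimal up to a factor that tends to 6 as $a$ grows. For general triggering layers the factor tends to 2, and the conjecture is not needed.

**Roadmap.** Section II discusses earlier work. Section III sets up the problem and proves the hardness results. Section IV develops the algorithm, whose proofs are in the Appendix. Section V concludes.

## II. Related Work

**Influence maximization in single-layer networks.** Kempe et al. [2] proved submodularity for triggering models, which include IC and LT. Borgs et al. [4] introduced reverse sampling, and Tang et al. [5] made it practical. Seddighin [6] and Zhang [7] removed the factor $k$ from the running time. The detailed bound in [7] has a smaller logarithmic factor than Table I shows when $k$ is large.

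Stopping searches at preselected seeds is due to Guo et al. [8]. The cost-weighted random choice of such seeds and the integral bound in our Lemma 2 are due to Zhang [7], whose use of the stopping rule of [22] we also adapt.

**Influence maximization in multilayer networks.** Kuhnle et al. [9] studied layers with different diffusion rules and deterministic transfer between them. The model, the objective and the multilayer reverse reachable sets used here come from [1]. Neither paper exceeds $1-1/e$.

**Ratios above $1-1/e$.** Greedy achieves $1-(1-1/k)^k$ [10], which helps only for small $k$. Khanna and Lucier [14] obtain a constant surplus for undirected IC networks. The curvature bound of [13] gives a surplus of order $1/\sigma^*$ if every node resists all its in-neighbors with constant probability. It gives none once some LT node has incoming weights that sum to one.

Closest to our result is the ratio $1-(1-k/n)^{n/k}$ for monotone submodular functions. It is implicit in Feldman, Naor and Schwartz [11] and is studied by Filmus, Schwartz and Smal [12]. Its surplus is about $k/(2en)$. We borrow from these works the idea that the substitution $x=1-e^{-y}$ saves budget. Our gradient weights come from the non-oblivious potentials of [15], [16]. We also use multiplicative weights [21], pipage rounding [18], and stochastic optimization of a coverage relaxation as in [17].

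*The new point is that, for influence spread, the ground-set size $n$ in the surplus can be replaced by $\mathrm{OPT}$, with the same leading coefficient and with no assumption on the graph or its weights.*

## III. Preliminaries

A multilayer network is a directed graph $G=(V,E)$ whose nodes are partitioned into layers. Copies of a user in different layers are different nodes. Each edge has a weight $w_{u,v}\in[0,1]$. We write $n=|V|$, $m=|E|$, $M=m+n$ and $c(v)=1+|N_{in}(v)|$, so that $\sum_vc(v)=M$. For a vector $y$ and a set $R$, let $y(R)=\sum_{v\in R}y_v$.

Real arithmetic, exponentials, logarithms and uniform random draws take unit time. Throughout, $\epsilon,\delta\in(0,1)$, $\Lambda=\ln(2n/\delta)$, and $C$ is a sufficiently large absolute constant. An event is *negligible* if its probability is at most $e^{-10\Lambda}$.

### A. The Hybrid Propagation Model

The seeds are active initially, and active nodes stay active.

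- *IC and interlayer edges.* When $u$ becomes active, each such edge $(u,v)$ activates $v$ independently with probability $w_{u,v}$.
- *LT layers.* The intralayer weights entering $v$ sum to at most one. The node $v$ draws a uniform threshold in $[0,1]$ and becomes active once the weight of its active intralayer in-neighbors reaches it.

### B. Problem Definition

Let $\sigma(S)$ be the expected final number of active nodes in all layers, seeds included. Put $\mathrm{OPT}_j=\max_{|S|\le j}\sigma(S)$.

**Problem 1 (MLIM [1]).** *Given $G$ and $1\le k\le n$, find $k$ nodes that maximize $\sigma$.*

We fix an optimal set $S^*$ of size $k$, and write $\mathrm{OPT}=\mathrm{OPT}_k$, $\sigma^*=\mathrm{OPT}_1$, $a=\mathrm{OPT}/k$ and
$$\rho(t)=1-\frac1e+\frac1{e(2t+3)}.$$

**Example 1.** Suppose that the weights leaving each node sum to at most $1/2$. Summing over paths gives $a\le\sigma^*\le2$. Our ratio is then at least $\rho(2)-\epsilon>0.684-\epsilon$ for all $n$ and $k$, whereas $1-1/e<0.633$.

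**Example 2.** Let $k\ge2$ and $\theta=1-1/k$. An LT layer has nodes $u_1,\dots,u_k,v_1,\dots,v_k$, with weight $1/k$ on every edge $(u_i,v_j)$. Give each of these nodes three private leaves. Weight the leaf edges so that an active $u_i$ and its leaves contribute $4\theta^k$ in expectation, while an active $v_j$ and its leaves contribute $4\theta^{j-1}$. Then $\sigma^*=4$, and the $u_i$ together have spread $4k$.

After $v_1,\dots,v_{j-1}$ are chosen, the largest marginal gain is $4\theta^{j-1}$, shared by $v_j$ and all the $u_i$. Greedy may therefore return the $v_j$, with ratio $1-\theta^k\to1-1/e$.

### C. Problem Analyses

Let each node $v$ independently draw a *triggering set* $T_v$. The tail of each incoming IC or interlayer edge joins $T_v$ independently, with probability equal to the edge weight. If $v$ is in an LT layer, then independently at most one intralayer in-neighbor joins, namely $u$ with probability $w_{u,v}$. Call $(u,v)$ *live* if $u\in T_v$.

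A *multilayer reverse reachable (M-RR) set* $R$ consists of the nodes with a live path to a uniformly random root. The root always belongs to $R$.

**Lemma 1** (cf. [1], [2], [4]). *For all $S$, $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$. Hence $\sigma$ is monotone and submodular.*

*Proof.* Let $r_v(A)=\Pr[T_v\cap A=\emptyset]$. This is also the probability that the threshold and incoming coins of $v$ let it resist an active set $A$. In both descriptions, the resistance events shrink as $A$ grows and are independent across nodes. So, given the active sets $\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_t$, each inactive $v$ is activated next with probability $1-r_v(A_t)/r_v(A_{t-1})$, independently, in both processes. The final active set is thus distributed as the set reachable from $S$ along live edges. Averaging over the root proves the identity. □

Section IV uses only this representation and the fact that $T_v$ can be drawn in time $O(c(v))$. It therefore also covers *general triggering layers*, in which the independent sets $T_v$ have arbitrary distributions that can be sampled in that time.

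We now bound the surplus that an algorithm can achieve. A unique game is a bipartite multigraph with a permutation $\pi$ of $[Q]$ on each edge $(u,v)$. A labeling $\ell$ satisfies the edge if $\pi(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture (UGC) [19] states that for each $\zeta\in(0,1/2)$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced in [20]; we keep the statement as a hypothesis.

**Theorem 1 (Hardness).** *Let $\gamma>0$ be a constant.*

1. *Assume the UGC. For every odd $d\ge5$, it is NP-hard to approximate MLIM within $1-\frac1e+\frac3{ed}+\gamma$ on two-layer networks with $\sigma^*\le d$.*
2. *With general triggering layers, for every integer $d\ge2$, it is NP-hard to approximate MLIM within $1-\frac1e+\frac1{ed}+\gamma$ on instances with $a\le d$.*

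*Proof.* **(1) Construction.** Take a unique game. Replace each left vertex $u$ by $\deg(u)$ copies and each right vertex $v$ by $2\deg(v)$ copies, giving sides $\mathcal A$ and $\mathcal B$. A random constraint $(u,v,\pi)$ is a uniform original edge with independent uniform copies of its ends. Both $u$ and $v$ are then uniform. The value is unchanged, because each original vertex can take the label of a random copy. Set $k=|\mathcal A|$, so that $|\mathcal B|=2k$.

The first layer is LT. It contains *sources* $(u,i)\in\mathcal A\times[Q]$ and *gates* $(v,j)\in\mathcal B\times[Q]$. The weight from $(u,i)$ to $(v,j)$ is the probability, given that the right end of a random constraint is $v$, that its left end is $u$ and $\pi(j)=i$. The weights entering a gate sum to 1, and those leaving a source sum to 2.

The second layer has no intralayer edges. It contains $W=(d-3)/2$ *targets* for each $v\in\mathcal B$. Each of them receives an edge of weight 1 from every gate $(v,j)$. Thus $\sigma^*\le1+2+2W=d$.

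**Completeness.** Given a labeling $\ell$ of value at least $1-\zeta$, seed all sources $(u,\ell(u))$. In expectation this activates $2k$ gates and at least $2Wk(1-\zeta)$ targets. So $\mathrm{OPT}\ge(1-\zeta)dk$.

**Soundness.** Suppose that the value is at most $\zeta$, and let $S$ be a set of $k$ seeds containing $k_0$ sources. The first layer and the seeded targets together contribute at most $k+2k_0\le3k$. Let $t_v$ be the number of seeded gates of $v$, and define
$$S_u=\{i:(u,i)\in S\},\quad p_{v,j}=\Pr[\pi(j)\in S_u\mid v],\quad s_v=\sum_jp_{v,j},\quad \mu_v=\max_jp_{v,j}.$$

Label each $v$ by a maximizing $j$, and each $u$ with $S_u\neq\emptyset$ by a random element of $S_u$. At most a $\sqrt\zeta$ fraction of the $u$ have $|S_u|>1/\sqrt\zeta$. The labeling therefore has expected value at least $\sqrt\zeta(\mathbb E_v\mu_v-\sqrt\zeta)$, which gives $\mathbb E_v\mu_v\le2\sqrt\zeta$.

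Next, $\prod_j(1-p_{v,j})\ge e^{-s_v}-\mu_v$. This is trivial if $\mu_v=1$. Otherwise the product is at least $r=e^{-s_v/(1-\mu_v)}$, and $e^{-s_v}=r^{1-\mu_v}\le r+\mu_v$ by the weighted AM–GM inequality.

Since $1-e^{-s}\le1-2/e+s/e$, an unseeded target of $v$ is activated with probability at most
$$1-\frac2e+\frac{s_v+2t_v}{e}+\mu_v.$$
For $t_v=0$ this follows from the independence of the gates, and for $t_v\ge1$ the expression is at least 1. As $\sum_vs_v=2k_0$, we have $\sum_v(s_v+2t_v)\le2k$. Hence
$$\sigma(S)\le3k+2Wk\Big(1-\frac1e+2\sqrt\zeta\Big)\le dk\Big(1-\frac1e+\frac3{ed}+2\sqrt\zeta\Big).$$
Spreads in these networks can be computed exactly in polynomial time. Taking $\zeta$ small proves (1).

**(2)** By [3], for each $\zeta>0$ it is NP-hard to decide whether $k$ sets of a given family cover the universe, or every $k$ sets cover at most a $1-1/e+\zeta$ fraction of it. Create one node for each set, and $(d-1)k$ targets. Each target draws a uniform element and takes the sets containing it as its triggering set. Then $\mathrm{OPT}\le dk$, with equality in the first case. In the second case,
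$$\mathrm{OPT}\le k+(d-1)k\Big(1-\frac1e+\zeta\Big)\le dk\Big(1-\frac1e+\frac1{ed}+\zeta\Big).$$
Spreads are again easy to compute, and we take $\zeta<\gamma$. □

## IV. Theoretical Algorithms

We describe sampling, fractional allocation and rounding, and then combine them.

### A. Stopped Reverse Sampling

Fix $P\subseteq V$. A *$P$-stopped sample* explores an M-RR set $R$ by reverse breadth-first search. If a node taken from the queue lies in $P$, the search returns the symbol $\top$ without drawing that node's triggering set. If this never happens, it returns $R$. A collection of $N$ such samples defines
$$f(S)=\frac nN\,\#\{\text{samples that equal }\top\text{ or meet }S\}.\tag{1}$$
The function $f$ is monotone and submodular, and $\mathbb Ef(S)=\sigma(P\cup S)$.

Let $X_j$ be the set of nodes obtained from $j$ independent draws with probabilities $c(v)/M$. Put $\phi(j)=\mathbb E\sigma(X_j)$. Then $\phi$ is nondecreasing and $1\le\phi(j)\le\mathrm{OPT}_j$.

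**Lemma 2** (after [7]). *Let $1\le j\le k$.*

1. *If $P\supseteq X_j$, a fresh $P$-stopped sample takes expected time $O(M\phi(j)/(nj))$, where the expectation includes the choice of $P$. For $P=\emptyset$, the bound holds with $j=1$.*
2. *In expected time $O(M\Lambda/j)$ one can compute $\hat\phi(j)\in[1,n]$ such that $\phi(j)/2\le\hat\phi(j)\le\phi(j)$ outside a negligible event.*

**Lemma 3.** *Let $\eta\in(0,1)$, let $P$ be fixed with $|P|\le j$, and let $N\ge Cnj\Lambda/(\eta^2\mathrm{OPT}_j)$. Outside a negligible event, $|f(S)-\sigma(P\cup S)|\le\eta\,\mathrm{OPT}_j$ for all $|S|\le j$.*

The subroutine Rough$(j)$ draws a fresh $X_j$ and builds $f$ from $\lceil400Cnj\Lambda/\hat\phi(j)\rceil$ samples stopped at $X_j$. It selects a set $S$ by $j$ greedy steps on $f$ and returns $(X_j\cup S,f(S))$.

Algorithm 1 calls it once to estimate $\mathrm{OPT}$ (Line 2). It then finds the largest scale at which random seeds are much more productive than an average optimal seed (Line 3), and chooses $P$ at that scale (Line 4).

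> **Algorithm 1** Preselect
>
> 1. Compute $\hat\phi(j)$ for $j=k$ and for all $j\in\{1,2,4,\dots\}$ with $j\le k/2$.
> 2. $(\cdot,h)\leftarrow$ Rough$(k)$; $B\leftarrow\max\{k,h/3\}$.
> 3. $J\leftarrow\{j\in\{1,2,4,\dots\}: j\le k/2,\ \hat\phi(j)\ge160jB/k\}$.
> 4. **If** $J=\emptyset$ **then** $P\leftarrow\emptyset$ **else** $(P,\cdot)\leftarrow$ Rough$(\max J)$.
> 5. **Return** $(B,P)$.

We always have $k\le B\le n$ and $|P|\le k$. Call the outcome of Lines 1–2 *good* if none of their negligible events from Lemmas 2 and 3 occurs, where Lemma 3 is applied with $\eta=1/20$.

**Lemma 4.** *Condition on any good outcome. Then:*

1. *$\mathrm{OPT}/5\le B\le\mathrm{OPT}$.*
2. *Outside a negligible event, $\sigma(P)\ge8|P|\,\mathrm{OPT}/k$.*
3. *A fresh $P$-stopped sample takes expected time $O(MB/(nk))$, where the expectation includes the choice of $P$.*

### B. Fractional Seed Allocation

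Algorithm 2 distributes $k$ units of budget over the nodes. It raises the scores of the nodes in each sample, by an amount that decreases with the budget the sample already receives (Line 5). The amount is governed by
$$g(s)=\int_0^1e^{t-1}e^{-ts}\,dt=\frac{e^{-1}-e^{-s}}{s-1},\qquad g(1)=\frac1e.$$

> **Algorithm 2** Allocate$(P,N,\eta)$
>
> 1. $\omega_v\leftarrow1$ for all $v\in V$.
> 2. **For** $t=1,\dots,N$, execute Lines 3–5:
> 3. Let $y^t=k\omega/\|\omega\|_1$, stored implicitly.
> 4. Draw a $P$-stopped sample.
> 5. If it is a set $R_t$, multiply $\omega_v$ by $1+\eta g(y^t(R_t))$ for each $v\in R_t$.
> 6. **Return** $y=\frac1N\sum_ty^t$.

For the analysis, put $x_v=1-e^{-y_v}$. Let $F$ be the expected value of $\sigma(P\cup S)$ when $S$ contains each $v$ independently with probability $x_v$. Let $q_v$ be the probability that $P\cup S^*$ activates $v$, and put
$$U=\sigma(P\cup S^*)=\sum_vq_v,\qquad D=\sum_v(1-q_v)x_v.$$
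Thus $D$ measures the part of the allocation that lies outside the reach of $P\cup S^*$.

**Lemma 5.** *Let $P$ be fixed, $0<\eta\le1/8$ and $N\ge Cnk\Lambda/(\eta^2\mathrm{OPT})$. Outside two negligible events,*
$$U-F\le\frac{U-D-\sigma(P)}e+4\eta\,\mathrm{OPT}.\tag{2}$$

### C. Node Selection

The vector $x$ leaves the fraction
$$\lambda=1-\frac1k\sum_vx_v\in[0,1]$$
of the budget unused. Algorithm 3 rounds $x$ (Lines 1–2) and spends the remainder greedily (Line 3). It uses the multilinear extension $\bar f$ of (1). In $\bar f(x)$, a sample $\top$ contributes $n/N$, and a set $R$ contributes $\frac nN(1-\prod_{v\in R}(1-x_v))$.

> **Algorithm 3** RoundAndFill$(f,x)$
>
> 1. While two coordinates are fractional, shift mass between them until one is 0 or 1, in the direction that gives the larger $\bar f$.
> 2. Let $S_0$ be the nodes of value 1, and $S_1$ the nodes of positive value.
> 3. Extend each of $S_0$, $S_1$ and $\emptyset$ to $k$ nodes, greedily with respect to $f$.
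> 4. **Return** the extension $S'$ with the largest $f(S')$.

**Lemma 6.** *Let $x$ be the input vector and $\beta=(1-1/k)^k$. Algorithm 3 satisfies*
$$f(S')\ge e^{-\lambda}\bar f(x)+(1-e^{-\lambda})f(S^*),\tag{3}$$
$$f(S')\ge\beta f(\emptyset)+(1-\beta)f(S^*).\tag{4}$$
*Its running time is linear in $n+N$ plus the total size of the samples.*

Lemma 5 gains when $D$ is large, and Lemma 6 gains when $\lambda$ is large. The next lemma shows that these gains cannot both be small.

**Lemma 7.** *Let $y\ge0$ have sum $k$, and let $q\in[0,1]^V$ have sum $U>0$. With $x$, $D$ and $\lambda$ defined as above,*
$$U-e^{-1-\lambda}(U-D)\ge\rho(U/k)\,U.$$

### D. SAMIM Algorithm

Algorithm 4 is the *Seed-Aware Multilayer Influence Maximization* (SAMIM) algorithm. It first optimizes as if $P$ were free (Lines 3–5). It then makes room for $P$ by discarding the least useful seeds (Line 6).

> **Algorithm 4** SAMIM$(G,k,\epsilon,\delta)$
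>
> 1. $(B,P)\leftarrow$ Preselect.
> 2. $\eta\leftarrow\epsilon/8$; $N\leftarrow\lceil Cnk\Lambda/(\eta^2B)\rceil$.
> 3. $y\leftarrow$ Allocate$(P,N,\eta)$; $x_v\leftarrow1-e^{-y_v}$ for all $v$.
> 4. Build $f$ from $N$ fresh $P$-stopped samples.
> 5. $S'\leftarrow$ RoundAndFill$(f,x)$.
> 6. Credit each sampled set that meets $S'$ to one of its nodes in $S'$. Delete the $|P|$ nodes of $S'$ with the least credit, leaving $S''$.
> 7. **Return** $P\cup S''$, padded to $k$ nodes.

**Theorem 2 (Theoretical guarantee).** *For every MLIM instance, with probability at least $1-\delta$, SAMIM returns a set $S$ of $k$ nodes with*
$$\sigma(S)\ge\left(\max\left\{1-\frac1e+\frac1{e(2a+3)},\ 1-\Big(1-\frac1k\Big)^k\right\}-\epsilon\right)\mathrm{OPT}.$$
*The algorithm does not need to know $a=\mathrm{OPT}/k$.*

**Theorem 3 (Time complexity).** *SAMIM runs in expected time $O((m+n)\epsilon^{-2}\log(2n/\delta))$.*

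**Corollary 1.** *Let $\kappa=\min\{a,k\}$. In expected time $O((m+n)\kappa^2\log(2n/\delta))$ one can find $k$ nodes whose spread, with probability at least $1-\delta$, is at least*
$$\Big(1-\frac1e+\frac1{15\kappa}\Big)\mathrm{OPT}\ \ge\ \Big(1-\frac1e\Big)\mathrm{OPT}+\frac k{15}.$$

## V. Conclusion

Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 1–3 then show that the best polynomial-time ratio for MLIM on networks with $\sigma^*\le d$ is $1-1/e+\Theta(1/d)$. For fixed $d$, a surplus of this order is attainable in nearly linear time. The leading coefficient remains open. It lies between $1/(2e)$ and $3/e$ for IC and LT layers. We have not optimized the constants in the running time or evaluated the algorithm experimentally.

## Appendix

We use two standard concentration bounds. The first is the Chernoff bound. The average $\bar Y$ of $N$ i.i.d. variables in $[0,1]$ with mean $p$ satisfies
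$$\Pr[|\bar Y-p|\ge t]\le2\exp\big(-Nt^2/(2p+t)\big).\tag{5}$$

For the second, let $Y_1,\dots,Y_N\in[0,1]$ have conditional means $\mu_t$ given the past, and let $\eta\in(0,1)$. Each of the inequalities
$$\sum_t\mu_t\ge(1-\eta)\sum_tY_t-\frac{10\Lambda}\eta,\qquad\sum_tY_t\ge(1-\eta)\sum_t\mu_t-\frac{10\Lambda}\eta\tag{6}$$
holds outside a negligible event. Indeed, $\exp(\theta\sum Y_t-(e^\theta-1)\sum\mu_t)$ has mean at most one for every real $\theta$. Apply Markov's inequality with $\theta=\ln(1+\eta)$ and with $\theta=-\eta$, and note that both $\ln(1+\eta)$ and $1-e^{-\eta}$ are at least $\eta(1-\eta)$.

We also use the greedy bound [10]. If $f$ is monotone and submodular, $|O|\le j$ and $f(O)\ge f(S)$, then $r$ greedy steps from $S$ reduce the gap $f(O)-f(S)$ to at most $(1-1/j)^r$ times its initial value. On (1), greedy runs in linear time using buckets indexed by the number of uncovered samples that contain a node.

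### A. Proof of Lemma 2

(1) Fix the order $u_1,u_2,\dots$ of the complete search, and put $C_i=\sum_{l\le i}c(u_l)$. The node $u_i$ is expanded only if $X_j$ avoids $u_1,\dots,u_i$, which has probability $(1-C_i/M)^j$. The expected cost of the expanded nodes is therefore at most
$$\sum_ic(u_i)\Big(1-\frac{C_i}M\Big)^j\le M\int_0^{c(R)/M}(1-t)^{j-1}dt=\frac Mj\Big[1-\Big(1-\frac{c(R)}M\Big)^j\Big].$$
The bracket is $\Pr[X_j\cap R\ne\emptyset\mid R]$, whose mean is $\phi(j)/n$. The constant overhead of a search is absorbed, because
$$\phi(j)\ge\mathbb E|X_j|\ge n\big(1-(1-1/M)^j\big)\ge nj/(2M).$$
For $P=\emptyset$, the expected cost is $\mathbb E\,c(R)=M\phi(1)/n$.

(2) Let $\xi$ be $M$ times the minimum of $j$ independent uniform variables in $[0,1]$. It can be drawn in constant time by inversion. Run a reverse search, and stop with *success*, before expanding $u_i$, as soon as $C_i\ge\xi$. By the calculation above, this trial succeeds with probability $p=\phi(j)/n$ and takes expected time $O(Mp/j)$.

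Repeat until there are $r=\lceil C\Lambda\rceil$ successes, and let $T$ be the number of trials. By Wald's identity, the expected time is $O(Mr/j)$. By (5), $\frac{3r}{4p}\le T\le\frac{3r}{2p}$ outside a negligible event. Return $\hat\phi(j)=\max\{1,3nr/(4T)\}$. □

### B. Proof of Lemma 3

For $|S|\le j$ we have $\sigma(P\cup S)\le2\,\mathrm{OPT}_j$. By (5), the estimate for $S$ fails with probability at most $2e^{-Cj\Lambda/5}$. There are at most $(n+1)^j\le e^{j\Lambda}$ such sets, so a union bound finishes the proof. □

### C. Proof of Lemma 4

Suppose that $\hat\phi(j)\le\phi(j)$. Then Lemma 3 applies to Rough$(j)$ with $\eta=1/20$. Outside its negligible event, $f(S)\ge0.95(1-1/e)\mathrm{OPT}_j$, and so
$$0.6\,\mathrm{OPT}_j\le f(S)\le2.05\,\mathrm{OPT}_j,\qquad\sigma(X_j\cup S)\ge\mathrm{OPT}_j/2.\tag{7}$$
Taking $j=k$ and using $k\le\mathrm{OPT}$ proves part 1.

Suppose that $J=\emptyset$, so that part 2 is trivial. If $k=1$, then $\phi(1)\le\mathrm{OPT}\le5B/k$. Otherwise $j=1$ failed the test in Line 3, and $\phi(1)<320B/k$. In both cases Lemma 2 gives part 3.

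Now let $j=\max J$. Since $160jB/k\le\phi(j)\le\mathrm{OPT}\le5B$, we have $j\le k/32$. So $2j$ was tested and failed, and $\phi(j)\le\phi(2j)<640jB/k$. The set $P$ contains a copy of $X_j$ drawn after $j$ was fixed, so Lemma 2 gives part 3. Finally, $|P|\le2j$, and (7) gives
$$\sigma(P)\ge\phi(j)/2\ge80jB/k\ge8|P|\,\mathrm{OPT}/k.\qquad\square$$

### D. Proof of Lemma 5

For $s\ge0$ we have $0<g(s)<1$ and
$$1-e^{-s}=(1-1/e)+(s-1)g(s).\tag{8}$$
Concavity gives $1-e^{-ts}\ge t(1-e^{-s})$ for $t\in[0,1]$. Since $\int_0^1te^{t-1}dt=1/e$, identity (8) yields
$$sg(s)=1-e^{-s}-\int_0^1e^{t-1}(1-e^{-ts})\,dt\le(1-1/e)(1-e^{-s}).\tag{9}$$

For an M-RR set $R$, let $H(R)$ indicate that $R$ avoids $P$ and meets $S^*$. Let $Z(R)$ indicate that $R$ avoids $P\cup S^*$. Define
$$\psi_R(y)=\big(H(R)+(1-1/e)Z(R)\big)\big(1-e^{-y(R)}\big),\qquad\Psi(y)=\mathbb E_R\,\psi_R(y).$$
For $y\ge0$, these functions are concave and take values in $[0,1]$.

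Let $R_t$ be the complete M-RR set underlying round $t$. Put $H_t=H(R_t)$ and $s_t=y^t(R_t)$. Let $g_t=g(s_t)$ if $R_t$ avoids $P$, and $g_t=0$ otherwise. By (8) when $H_t=1$, and by (9) when $Z(R_t)=1$,
$$\psi_{R_t}(y^t)\ge(1-1/e)H_t+g_t(s_t-H_t).\tag{10}$$
If $R_t$ meets $P$, both sides are zero.

Round $t$ multiplies $\|\omega\|_1$ by $1+\eta g_ts_t/k$. It increases $\sum_{v\in S^*}\ln\omega_v$ by at least $H_t\ln(1+\eta g_t)\ge H_t(\eta g_t-\eta^2)$. That sum never exceeds $k\ln\|\omega\|_1$, so
$$\sum_tH_t(\eta g_t-\eta^2)\le k\ln n+\eta\sum_tg_ts_t.$$
Combining this with (10) gives
$$\sum_t\psi_{R_t}(y^t)\ge(1-1/e-\eta)\sum_tH_t-\frac{k\ln n}\eta.$$

Let $\Delta=U-\sigma(P)$, so that $0\le\Delta\le\mathrm{OPT}$. Given the past, $\psi_{R_t}(y^t)$ has mean $\Psi(y^t)$, and $H_t$ has mean $\Delta/n$. Apply the first inequality of (6) to the former and the second to the latter. By concavity of $\Psi$, and for $C\ge21$,
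$$n\Psi(y)\ge\frac nN\sum_t\Psi(y^t)\ge(1-\eta)^2\Big(1-\frac1e-\eta\Big)\Delta-\frac{21nk\Lambda}{\eta N}\ge\Big(1-\frac1e\Big)\Delta-4\eta\,\mathrm{OPT}.$$

The random set that defines $F$ meets $R$ with probability $1-e^{-y(R)}$. Hence
$$F=\sigma(P)+n\Psi(y)+\frac ne\,\mathbb E_R\big[Z(R)(1-e^{-y(R)})\big].$$
Condition on the root of $R$ being $v$. Then $Z(R)=1$ with probability $1-q_v$. Moreover $v\in R$, so $1-e^{-y(R)}\ge x_v$. The last term is therefore at least $D/e$. We conclude that $F\ge\sigma(P)+(1-1/e)\Delta+D/e-4\eta\,\mathrm{OPT}$, which is (2). □

### E. Proof of Lemma 6

The function $\bar f$ is convex along every direction $\mathbf e_u-\mathbf e_v$. So Line 1 preserves $\sum_vx_v$ and does not decrease $\bar f$. Let $p$ be the remaining fractional value, or $p=0$ if there is none. Then $|S_1|\le k$, and
$$(1-p)|S_0|+p|S_1|=(1-\lambda)k,\qquad(1-p)f(S_0)+pf(S_1)\ge\bar f(x).$$

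Put $\Gamma_i=f(S^*)-f(S_i)$ and $\Gamma=f(S^*)-\bar f(x)$, so that $(1-p)\Gamma_0+p\Gamma_1\le\Gamma$. If some $\Gamma_i\le0$, then
$$f(S^*)-f(S')\le\min_i\Gamma_i\le\min\{0,\Gamma\}\le e^{-\lambda}\Gamma.$$
Otherwise, the greedy bound and the weighted AM–GM inequality give
$$f(S^*)-f(S')\le\min_i\Gamma_ie^{-(k-|S_i|)/k}\le e^{-\lambda}\Gamma_0^{1-p}\Gamma_1^p\le e^{-\lambda}\Gamma.$$
This proves (3). Inequality (4) is the greedy bound for the extension of $\emptyset$.

For the running time, define the degree of a node as the number of samples that contain it. Sort the nodes by degree using counting sort. Process them in nondecreasing order, pairing each fractional node with the one fractional node left from earlier steps, if there is one. For each sample, store the product of its nonzero factors $1-x_v$ and the number of its zero factors. A step then takes time proportional to one plus the degrees of its two nodes. The earlier node has no larger degree than the new one, so the total time is linear. □

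### F. Proof of Lemma 7

Put $b=U/k$, $\alpha=\frac1k\sum_vq_vx_v$ and $\tau=\alpha+\lambda$. Then $D=(1-\tau)k$, so $0\le\tau\le1$.

Since $y_v=-\ln(1-x_v)\ge x_v+x_v^2/2$, we have $\sum_vx_v^2\le2\lambda k$. Also $\sum_vq_v^2\le bk$. The Cauchy–Schwarz inequality gives $\alpha^2\le2b\lambda$, and hence
$$\tau^2=\alpha^2+\lambda(2\alpha+\lambda)\le2(b+1)\lambda.$$
Using $\tau^2/2+1-\tau\ge1/2$, we obtain
$$e^{-\lambda}\,\frac{U-D}U=e^{-\lambda}\Big(1-\frac{1-\tau}b\Big)\le\exp\Big(-\frac{\tau^2/2+1-\tau}{b+1}\Big)\le e^{-1/(2b+2)}\le1-\frac1{2b+3}.$$
Multiply by $U/e$ and subtract from $U$. □

### G. Proof of Theorem 2

Assume that the outcome of Preselect is good, and that Lemma 4(2) and inequality (2) hold. The samples in Line 4 of Algorithm 4 are fresh, so we may condition on $P$ and $x$. Assume also the conclusion of Lemma 3 for $j=k$.

The number $F$ is the multilinear extension of the coverage function $S\mapsto\sigma(P\cup S)$ at $x$. The rounding argument in Appendix E shows that $F\le\max_{|S|\le k}\sigma(P\cup S)\le2\,\mathrm{OPT}$. Since $\mathbb E\bar f(x)=F$, inequality (5) gives $\bar f(x)\ge F-\eta\,\mathrm{OPT}$ outside one more negligible event. In total we have excluded at most $k+6$ negligible events. Their combined probability is at most $\delta n^{-9}$.

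By (3), (2) and Lemma 7, in that order,
$$\begin{aligned}f(S')&\ge U-e^{-\lambda}(U-F)-\eta\,\mathrm{OPT}\\&\ge U-e^{-1-\lambda}(U-D)+e^{-2}\sigma(P)-5\eta\,\mathrm{OPT}\\&\ge\rho(U/k)\,U+\sigma(P)/8-5\eta\,\mathrm{OPT}.\end{aligned}$$
The function $t\rho(t)$ is increasing and $U\ge\mathrm{OPT}$, so $\rho(U/k)U\ge\rho(a)\mathrm{OPT}$.

By (4), we also have $f(S')\ge(1-\beta)\mathrm{OPT}+\beta\sigma(P)-\eta\,\mathrm{OPT}$. Here $\beta\ge1/4$ if $k\ge2$, and $P=\emptyset$ if $k=1$. With $\rho^*=\max\{\rho(a),1-\beta\}$, the two bounds give
$$f(S')\ge\rho^*\mathrm{OPT}+\sigma(P)/8-5\eta\,\mathrm{OPT}.$$

Line 6 uncovers only samples that were credited to deleted nodes. Hence
$$f(S')-f(S'')\le\frac{|P|}k\big(f(S')-f(\emptyset)\big)\le\frac{|P|}k\mathrm{OPT}+2\eta\,\mathrm{OPT}\le\frac{\sigma(P)}8+2\eta\,\mathrm{OPT}.$$
The middle step uses $\sigma(P\cup S')-\sigma(P)\le\mathrm{OPT}$, and the last uses Lemma 4(2). Finally, $|P\cup S''|\le k$ and
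$$\sigma(P\cup S'')\ge f(S'')-\eta\,\mathrm{OPT}\ge(\rho^*-8\eta)\mathrm{OPT}=(\rho^*-\epsilon)\mathrm{OPT}.\qquad\square$$

### H. Proof of Theorem 3

A table of size $M$ supports cost-weighted draws in constant time. Line 1 of Algorithm 1 takes expected time $\sum_jO(M\Lambda/j)=O(M\Lambda)$. Given accurate estimates $\hat\phi$, each call to Rough takes expected time $O(M\Lambda)$ by Lemma 2.

Given a good outcome, $N$ is fixed. By Lemma 4(3), the $2N$ remaining samples take expected time $O(NMB/(nk))=O(M\Lambda/\epsilon^2)$. Their number and expected total size obey the same bound.

Algorithm 2 maintains $\|\omega\|_1$ and the running sum of $1/\|\omega\|_1$ over the rounds. Just before $\omega_v$ changes, and once at the end, it updates $\sum_ty^t_v$. The update is $k\omega_v$ times the growth of the running sum since the previous update for $v$. So Algorithm 2 takes time linear in $n+N$ plus the total sample size. The same holds for Lines 5–7 of Algorithm 4, by Lemma 6.

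An outcome that is not good has probability at most $n^{-9}$. In every case, the steps after Line 1 of Algorithm 1 draw $O(n^2\Lambda/\epsilon^2)$ samples, each in time $O(M)$. Such outcomes therefore add only $O(M\Lambda/\epsilon^2)$ to the expectation. □

### I. Proof of Corollary 1

Preselect does not use $\epsilon$. After running it, set $\hat\kappa=\min\{k,5B/k\}$ and $\epsilon=1/(210\hat\kappa)$. For a good outcome, $\kappa\le\hat\kappa\le5\kappa$.

Since $(1-1/k)^k\le e^{-1-1/(2k)}\le1-\rho(k)$, the maximum in Theorem 2 is at least $\rho(\kappa)$. As $\kappa\ge1$, the surplus over $1-1/e$ is at least
$$\frac1{5e\kappa}-\frac1{210\kappa}\ge\frac1{15\kappa}.$$
The time analysis is that of Appendix H. Outcomes that are not good still contribute only $O(M\Lambda)$, because $\epsilon^{-2}=O(n^2)$ always holds. □
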